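\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\title{Detecting Serial Dependence in Binomial Time Series with Many Regressors:\\
the $n/\log\log n$ Threshold for Banded Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score tests for serial dependence in binomial time series use logistic regression residuals, and can
lose their level when the number $r$ of regressors outgrows the square root of the series length $n$.
We ask how large $r$ can be if any test is allowed. The regressors are non-random, the numbers of trials
are bounded, the regression term has a known bound, and the alternatives are GLARMA$(1,1)$. We construct
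residuals whose score test has the local power of the best test with known regression coefficients. This
holds for every design with $r=o(n/\log n)$, and for every design of polylogarithmic bandwidth with
$r=o(n/\log\log n)$. The second condition cannot be weakened, even for bandwidth one. For bounded
bandwidth and $n/r$ above a constant, the worst-case detection boundary near independence is of order
$n^{-1/2}+\exp(-e^{\Theta(n/r)})$. For unrestricted designs the threshold is located only between
$n/\log n$ and $n/\log\log n$.
\end{abstract}

\noindent\textbf{Keywords:} Binomial time series; Score test; Observation driven models; Incidental
parameters; Detection boundary.

\section{Introduction}\label{sec:intro}

Before a dynamic model is fitted to a binary or binomial series, one would like to know whether any
serial dependence remains after trends, seasonal effects and interventions have been allowed for. A
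regression that is too small leaves structure in the mean, which is then mistaken for dependence. It is
therefore tempting to make the regression very flexible. In the Gaussian linear model this does not
affect validity, since the statistic of Durbin and Watson (1950) has a null distribution free of the
coefficients for every design. This paper studies how much flexibility is possible with binomial responses.

Given the past, let $Y_t$ be binomial with $m_t$ trials and success probability $\pi(W_t)$, where
$\pi(w)=e^w/(1+e^w)$ and
\begin{equation}\label{eq:state}
W_t=x_t^\T\beta+Z_t,\qquad t=1,\ldots,n,\qquad \beta\in\mathbb R^r.
\end{equation}
The null hypothesis is $Z_t\equiv0$. In the GLARMA alternative (Davis, Dunsmuir and Streett, 2003),
$Z_t$ is a linear filter of past residuals. Dunsmuir and He (2016) derived score tests for this problem,
including a supremum test in the manner of Davies (1987), with $r$ fixed. When $r$ grows, the fitted
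residuals become correlated and the score can acquire a bias of order $r$, as in Nickell (1981). Its
standard deviation is only of order $\sqrt n$.

We show that the problem itself tolerates many more regressors than this test does. For banded designs,
which include splines, piecewise constant coefficients and interventions of limited duration, the
coefficients can be eliminated without loss of local power, for all such designs, if and only if
\[
r\log\log n=o(n).
\]
No condition is placed on leverages or on the information matrix. The price of a real-valued regressor
is thus up to order $\log\log n$ observations, in place of one degree of freedom. When $r$ exceeds a
constant multiple of $n/\log\log n$, there are designs for which weak feedback of size $n^{-o(1)}$ can be
reproduced exactly by a regression with random coefficients and no feedback.

The classical way to remove $\beta$ is to condition on its sufficient statistic (Cox, 1958). For
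regressors in general position that statistic determines the whole series. Barber and Janson (2022) avoid
this by conditioning on an approximately sufficient statistic. Other work on logistic regression in
high dimension uses sparsity (Jankov\'a et al., 2020) or Gaussian designs (Sur and Cand\`es, 2019).

The closest work concerns panels of $N$ series of length $T$, each with its own nuisance parameters.
Bonhomme, Jochmans and Weidner (2024) develop the projected scores of Waterman and Lindsay (1996) and
obtain valid inference when $N=o(T^q)$ for a fixed order $q$. Dhaene and Weidner (2023) propose an
iterated bias correction with a similar aim. These papers treat general models and estimation. For the
narrower problem of testing independence, with $N$ consecutive stretches in place of $N$ series, our
condition reads $T/\log\log N\to\infty$. Failure of identification at fixed $T$ is known in related
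binary panels (Honor\'e and Tamer, 2006; Chamberlain, 2010), and Dobronyi et al.\ (2021) connect dynamic
logit models with a moment problem.

Our construction combines approximate conditioning and projected scores with the use of separate samples
for the two factors of a product (Newey and Robins, 2018). The main new step shows that projecting to
order $k$ costs only order $\log k$ in variance per regressor. It rests on Warren's (1968) bound for sign
patterns of polynomials.

Section \ref{sec:model} sets out the model and the main results. Section \ref{sec:resid} constructs the
residuals and the tests. Section \ref{sec:hide} describes dependence that cannot be detected. Section
\ref{sec:ex} gives examples and Section \ref{sec:disc} concludes. All proofs are in the Supplementary
Materials.

\section{GLARMA Models with Many Regressors}\label{sec:model}

We use the GLARMA$(1,1)$ recursion
\begin{equation}\label{eq:glarma}
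Z_1=0,\qquad Z_{t+1}=\omega Z_t+\psi\,e_t(W_t),\qquad
e_t(w)=\frac{Y_t-m_t\pi(w)}{[m_t\pi(w)\{1-\pi(w)\}]^{\gamma/2}}.
\end{equation}
Here $\gamma=0,1,2$ gives identity, Pearson and score residuals. The null hypothesis is $\psi=0$. The law
of the series is written $P_{\beta,\psi}$, and $E$ without a subscript refers to $P_{\beta,0}$. The
following conditions are assumed throughout.

\begin{condition}\label{c1}
The numbers of trials are non-random with $1\le m_t\le M$, and $|\omega|\le\bar\omega<1$.
\end{condition}

\begin{condition}\label{c2}
The design $X$, with rows $x_t^\T$, is a non-random $n\times r$ matrix of any rank, with $1\le r\le n$
and $n\ge3$. The coefficients lie in $\mathcal B=\{\beta:\max_t|x_t^\T\beta|\le B\}$, where $B>0$ is known.
\end{condition}

The design and the trials may change with $n$. Unless stated otherwise, $c$, $C$ and the constants in
$O(\cdot)$ are positive and depend only on $M$, $B$ and $\bar\omega$.

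We say that $X$ has \emph{bandwidth} at most $D$ if each column vanishes outside some interval of times
and no time lies in more than $D$ of these intervals. Every design has bandwidth at most $r$, so we take
$1\le D\le r$.

\subsection{The score test with known coefficients}

Under the null hypothesis let $\mu_t$ and $\sigma_t^2$ be the mean and variance of $Y_t$. Put
$\eps_t=Y_t-\mu_t$ and $e_t=\sigma_t^{-\gamma}\eps_t$. The score for $\psi$ and its variance per
observation are
\begin{equation}\label{eq:score}
S(\omega)=\sum_{j=1}^{n-1}\omega^{j-1}S_j,\qquad S_j=\sum_{t>j}\eps_te_{t-j},\qquad
I_\beta(\omega)=\frac1n\sum_{j=1}^{n-1}\omega^{2j-2}\sum_{t>j}\sigma_t^2\sigma_{t-j}^{2-2\gamma}.
\end{equation}
Note that $c\le I_\beta(\omega)\le C$. Let $U(\omega)=S(\omega)/\{nI_\beta(\omega)\}^{1/2}$.

Fix $\alpha\in(0,1/2)$ and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal
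distribution function $\Phi$. If $\beta$ is known, rejecting for $U(\omega)>z_\alpha$ is asymptotically
most powerful against $\psi=h/\sqrt n$, $h>0$. For a given $\omega$, we say that tests $\phi_n$ not
depending on $\beta$ have \emph{oracle power} if they do as well. That is, for each $h>0$ and uniformly in
$\beta\in\mathcal B$,
\begin{equation}\label{eq:oracle}
E_{\beta,0}\phi_n\le\alpha+o(1),\qquad
E_{\beta,h/\sqrt n}\,\phi_n\ge\Phi\{hI_\beta(\omega)^{1/2}-z_\alpha\}-o(1).
\end{equation}

\subsection{Main results}

\begin{theorem}\label{th:main}
Assume Conditions \ref{c1} and \ref{c2}, and fix $\omega$ and $\gamma$.
\begin{itemize}
\item[(a)] For any sequence of designs of bandwidth at most $D=D_n$ with $r\log(D\log n)=o(n)$, there are
tests with oracle power. This covers all designs with $r=o(n/\log n)$, and all designs with
$D\le(\log n)^{O(1)}$ and $r=o(n/\log\log n)$.
\item[(b)] If $r\log\log n/n$ does not tend to zero, there are designs of bandwidth one for which no
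tests have oracle power.
\item[(c)] If $r\log\log n\ge Cn$, there is a design of bandwidth one for which every test $\phi$ satisfies
\[
\inf_{\beta\in\mathcal B}E_{\beta,\psi}\phi\le\sup_{\beta\in\mathcal B}E_{\beta,0}\phi
\qquad\text{whenever }|\psi|\le\exp(-\sqrt{\log n}).
\]
\end{itemize}
\end{theorem}

The second result describes what can be detected on both sides of the threshold. It includes the case in
which $r$ is a small fixed fraction of $n$.

\begin{theorem}\label{th:boundary}
Assume Conditions \ref{c1} and \ref{c2} and fix $D$. There are positive constants $c,C,T_0,\psi_0$,
depending also on $D$ and $\alpha$, such that the following hold when $n/r\ge T_0$.
\begin{itemize}
\item[(a)] For every design of bandwidth at most $D$, some test of size at most $\alpha$ on $\mathcal B$
has power at least $1-\alpha$ for all $\beta\in\mathcal B$, all $|\omega|\le\bar\omega$ and
\[
Cn^{-1/2}+\exp(-e^{cn/r})\le|\psi|\le\psi_0 .
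\]
\item[(b)] For some design of bandwidth one, no test of size at most $\alpha$ on $\mathcal B$ has power
at least $1-\alpha$ throughout $\mathcal B$, at any $\omega$ and any
\[
|\psi|\le\max\{cn^{-1/2},\ \exp(-e^{Cn/r})\}.
\]
\end{itemize}
\end{theorem}

\section{Score Tests Based on Nearly Unbiased Residuals}\label{sec:resid}

\subsection{Construction of the residuals}

Let $G$ be a set of $T$ times, and let $d=d_G$ be the rank of the corresponding rows $X_G$. If $d=0$ the
means are known and we take $\hat\mu_t=m_t/2$. Otherwise let the columns of the $T\times d$ matrix $V$
be an orthonormal basis for the range of $X_G$. Then $s=V^\T Y_G$ is sufficient under the null hypothesis.

Divide $\mathbb R^d$ into cubes of side $1/(BT)$. A \emph{cell} is the set of outcomes $y_G$ for which
$s$ falls in a given cube. For an integer $k\ge1$, let $\mathcal H$ be the space of functions that agree
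on each cell with a polynomial in $s$ of degree at most $k$. Let $P^\circ$ be the null law of $Y_G$ at
$\beta=0$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$ in $L^2(P^\circ)$. Define
\begin{equation}\label{eq:resid}
\hat\mu_t=\Pi Y_t,\qquad\hat\eps_t=Y_t-\hat\mu_t,\qquad t\in G.
\end{equation}
No estimate of $\beta$ is required.

\begin{theorem}\label{th:resid}
Under Conditions \ref{c1} and \ref{c2} and the null hypothesis, for all $\beta\in\mathcal B$, $t\in G$
and $a\in\mathbb R^G$,
\begin{align}
|E\hat\eps_t|&\le C/(k+1)!,\label{eq:bias}\\
E(a^\T\hat\eps_G)^2&\le C\|a\|^2,\label{eq:op}\\
E\|\hat\eps_G-\eps_G\|^2&\le Cd\log(2kT).\label{eq:risk}
\end{align}
\end{theorem}

There are $\binom{d+k}{d}$ monomials on each cell, so \eqref{eq:risk} is much smaller than a count of
dimensions would give. The choice $k=\lceil\log n\rceil$ makes the bias smaller than any power of $1/n$,
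and it is the source of the factor $\log\log n$.

\subsection{The test statistics}

Let $\mathcal G$ be any partition of $\{1,\ldots,n\}$, take $k=\lceil\log n\rceil$, and put
\[
\kappa=\sum_{G\in\mathcal G}d_G\log(2k|G|).
\]
For a lag $j$, colour time $t$ by the parity of $\lfloor t/j\rfloor$, so that $t$ and $t-j$ have opposite
colours. Split each $G$ by colour and apply \eqref{eq:resid} to each part. Let $\tilde\mu_t$ be the point
of $[m_t\pi(-B),m_t\pi(B)]$ nearest to $\hat\mu_t$, and set
\[
\hat\sigma_t^2=\tilde\mu_t(1-\tilde\mu_t/m_t),\qquad
\hat e_t=\hat\sigma_t^{-\gamma}(Y_t-\tilde\mu_t),\qquad
\hat S_j=\sum_{t>j}\hat\eps_t\hat e_{t-j}.
\]
Define $\hat U(\omega)$ by substituting $\hat S_j$ for $S_j$ in $U(\omega)$, and the $\hat\sigma_t$ from
lag one for $\sigma_t$.

\begin{theorem}\label{th:score}
Under Conditions \ref{c1} and \ref{c2} and the null hypothesis, for all $\beta\in\mathcal B$ and all $j$,
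\[
E(\hat S_j-S_j)^2\le C\kappa,\qquad
E\sup_{|\omega|\le\bar\omega}|\hat U(\omega)-U(\omega)|\le C(\kappa/n)^{1/2}.
\]
If $X$ has bandwidth at most $D$, the partition into consecutive intervals of length
$\lceil Dn/r\rceil$, the last possibly shorter, has $\kappa\le3r\log\{8D(n/r)\log n\}$.
\end{theorem}

The test in Theorem \ref{th:main}(a) rejects when $\hat U(\omega)>z_\alpha$, and it has oracle power
whenever $\kappa=o(n)$. If $\omega$ is not specified, the statistic $\sup_\omega\hat U(\omega)^2$ then
differs by $o_P(1)$ from its version with $\beta$ known. This holds under the null hypothesis and, by
contiguity, under $\psi=h/\sqrt n$.

\section{Serial Dependence That Cannot Be Detected}\label{sec:hide}

Divide $\{1,\ldots,n_0\}$, where $n_0\le n$, into consecutive blocks of length at most $T$. Give each
block $J$ one regressor, which is zero outside $J$ and equals
\begin{equation}\label{eq:pulse}
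\prod_{u\in J,\ u\le t}(m_u+1)^{-1}\qquad\text{at }t\in J.
\end{equation}
Any remaining columns are zero. The design has bandwidth one. For binary data each regressor is
$1/2,1/4,1/8,\ldots$, an intervention whose effect halves at each step.

\begin{theorem}\label{th:mimic}
Assume Condition \ref{c1}. There are a constant $C_1$ and a finitely supported probability $\nu_1$ on
$\mathcal B$ with the following property for the design \eqref{eq:pulse}. For every $\omega$ and every
$|\psi|\le\exp(-e^{C_1T})$ there is a probability $\nu_0$ on $\mathcal B$ such that
$(Y_1,\ldots,Y_{n_0})$ has exactly the same law under
\[
\int P_{\beta,\psi}\,\nu_1(d\beta)\qquad\text{and}\qquad\int P_{\beta,0}\,\nu_0(d\beta).
\]
\end{theorem}

The range of $\psi$ does not depend on the number of blocks, although the feedback runs across block
boundaries. The second mixture is a parameter driven model whose latent process lies in the span of the
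regressors.

\section{Examples}\label{sec:ex}

\subsection{Example 1: Level shifts}

Take binary data with a separate intercept on each of $r$ stretches of length $T=n/r\ge2$, and let
$\beta=0$. The logistic regression residuals are deviations from the stretch means. The sum of their
lag one products has mean $-r(1-1/T)/4$ and variance $O(n)$. The usual two-sided score test with identity
residuals therefore has size tending to one if $r/\sqrt n\to\infty$. The test based on $\hat U$ has
oracle power for $r=o(n/\log\log n)$.

\subsection{Example 2: Time varying coefficients}

Expand the coefficients of $p$ arbitrary real covariates in B-splines of order $q$ with arbitrary knots,
where $p$ and $q$ are fixed. The bandwidth is bounded, so Theorem \ref{th:main}(a) allows
$o(n/\log\log n)$ knots. For bounded bandwidth one may also use intervals of length
$\lceil\sqrt{\log n}\rceil$, for which $\kappa=O\{(r+n/\sqrt{\log n})\log\log n\}$ by \eqref{eq:ranks}
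below. Each projection then involves $n^{o(1)}$ outcomes and monomials, and each $\hat S_j$ takes
$n^{1+o(1)}$ arithmetic operations.

\subsection{Example 3: A long seasonal period}

Let a covariate have a separate coefficient in each of $r$ seasons. The bandwidth can be of order $r$,
but the partition in Theorem \ref{th:score} need not consist of intervals. Grouping times by season gives
$\kappa\le r\log(2k\lceil n/r\rceil)$. Again $r=o(n/\log\log n)$ suffices.

\section{Discussion and Conclusions}\label{sec:disc}

For designs of polylogarithmic bandwidth, $r=o(n/\log\log n)$ is the exact worst-case condition under
which serial dependence can be tested as well as if the regression were known. The obstruction comes from
the finite sample space. A block of $T$ binary observations has $2^T$ outcomes, and a single random
coefficient can adjust all their probabilities by doubly exponentially small amounts.

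One question is not settled here. For unrestricted designs we prove that $r=o(n/\log n)$ is sufficient
and that $r=o(n/\log\log n)$ is necessary, and we do not know the threshold between them. In that
generality our construction may also take exponential time. The lower bounds concern the worst design, and
particular designs may allow more regressors. The constants have not been optimised, and we make no claim
about performance at the sample sizes met in practice.

\section*{Supplementary Materials}

\subsection*{S1. Proof of Theorem \ref{th:resid}}

We use the following form of Warren's (1968) theorem, given by Goldberg and Jerrum (1995). \emph{If
$p\ge d$, then $p$ real polynomials of degree at most $k$ on $\mathbb R^d$ take at most $(8ekp/d)^d$ sign
vectors in $\{-,0,+\}^p$.}

The case $d=0$ is trivial. Otherwise write $X_G\beta=V\theta$, so that $\|\theta\|\le B\sqrt T$. Since
$\|s\|\le M\sqrt T$, there are at most $(2MBT^{3/2}+2)^d$ non-empty cells. If $s_A$ is a corner of the
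cube defining a cell $A$, then on $A$
\[
|\theta^\T(s-s_A)|\le B\sqrt T\cdot\sqrt d/(BT)\le1.
\]
The null law conditional on $A$ has density $w/E^\circ(w\mid A)$ with respect to $P^\circ(\cdot\mid A)$,
where $w=\exp\{\theta^\T(s-s_A)\}\in[e^{-1},e]$.

\emph{Bias.} The projection $\Pi$ acts on each cell separately. Hence, under $P^\circ(\cdot\mid A)$, the
residual $\hat\eps_t$ is orthogonal to all polynomials in $s$ of degree at most $k$, and its second
moment is at most $M^2$. On $A$, the function $w$ differs from its Taylor polynomial of degree $k$ by at
most $e/(k+1)!$. Thus $|E(\hat\eps_t\mid A)|\le e^2M/(k+1)!$, which gives \eqref{eq:bias}.

\emph{Second moments.} Let $P^*=\sum_AP_{\beta,0}(A)P^\circ(\cdot\mid A)$. Then
$e^{-2}\le dP^*/dP_{\beta,0}\le e^2$, and $\Pi$ is also the orthogonal projection onto $\mathcal H$ in
$L^2(P^*)$. We drop the subscript $G$. Constants belong to $\mathcal H$, so $\hat\eps=\eps-\Pi\eps$ and
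\[
E(a^\T\hat\eps)^2\le e^2E^*(a^\T\hat\eps)^2\le e^2E^*(a^\T\eps)^2\le e^4M\|a\|^2/4.
\]
This is \eqref{eq:op}.

\emph{Risk.} Let $u=\Pi\eps=\hat\mu-\mu$. By orthogonality $E^*\|u\|^2=E^*u^\T\eps$. If $|u_t|\le4M$,
let $v_t$ be $u_t$ rounded towards zero to a multiple of $1/T$. Otherwise let $v_t=0$. Then
$|v_t|\le|u_t|$ and $|u_t-v_t|\le1/T+u_t^2/(4M)$. Since $|\eps_t|\le M$,
\begin{equation}\label{eq:r1}
E^*\|u\|^2\le E^*v^\T\eps+M+\tfrac14E^*\|u\|^2.
\end{equation}
On a given cell, $v$ is determined by the signs of $u_t-l/T$ for $t\in G$ and integers $|l|\le4MT$. These
are $p=T(8MT+1)\ge d$ polynomials in $s$ of degree at most $k$. The number $\mathcal N$ of possible values
of $v$ therefore satisfies
\[
\log\mathcal N\le d\log(2MBT^{3/2}+2)+d\log(8ekp/d)\le Cd\log(2kT).
\]
For fixed $a$, Hoeffding's lemma applied to the individual trials gives
$E\exp\{(2/M)(a^\T\eps-\|a\|^2/4)\}\le1$. Summing over the possible values of $v$ and changing measure,
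\[
E^*\exp\{(2/M)(v^\T\eps-\|v\|^2/4)\}\le e^2\mathcal N.
\]
By Jensen's inequality, $E^*v^\T\eps\le\frac14E^*\|u\|^2+M+\frac M2\log\mathcal N$. Together with
\eqref{eq:r1} this gives $E^*\|u\|^2\le M(4+\log\mathcal N)$. Since $E\|u\|^2\le e^2E^*\|u\|^2$,
\eqref{eq:risk} follows. \qed

\subsection*{S2. Proof of Theorem \ref{th:score}}

Because $\tilde\mu_t$ is truncated to an interval containing $\mu_t$,
\begin{equation}\label{eq:lip}
|\hat e_t|\le C,\qquad c\le\hat\sigma_t\le C,\qquad
|\hat e_t-e_t|+|\hat\sigma_t-\sigma_t|\le C|\hat\mu_t-\mu_t|.
\end{equation}
Each $G$ is split into at most two parts, of no greater size or rank. So \eqref{eq:risk} gives
$\sum_tE(\hat\mu_t-\mu_t)^2\le C\kappa$.

Let $\mathcal C$ be the set of times $t>j$ of one colour. Its contribution to $\hat S_j-S_j$ is
\begin{equation}\label{eq:split}
\sum_{t\in\mathcal C}(\hat\eps_t-\eps_t)e_{t-j}+\sum_{t\in\mathcal C}\hat\eps_t(\hat e_{t-j}-e_{t-j}).
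\end{equation}
In each sum the first factors depend only on observations of that colour, and the second factors only on
observations of the other colour. The two sets of observations are independent.

In the first sum, condition on the first factors. The $e_{t-j}$ are independent, centred and bounded, so
the second moment is at most $C\kappa$. For the second sum, note that residuals from different parts are
independent. By \eqref{eq:bias} and \eqref{eq:op}, for any fixed $a$,
\[
E\Big(\sum_{t\in\mathcal C}a_t\hat\eps_t\Big)^2\le C\|a\|^2+Cn\|a\|^2/\{(k+1)!\}^2\le C\|a\|^2,
\]
since $(k+1)!\ge ce^k\ge cn$. Condition on the second factors and use \eqref{eq:lip}. The second moment
is again at most $C\kappa$. Adding the two colours proves the first bound.

Let $\hat S(\omega)$ and $\hat I(\omega)$ be the estimated score and information. By Minkowski's
inequality, $\sup_\omega|\hat S(\omega)-S(\omega)|$ and $\sup_\omega|S(\omega)|$ have $L^2$ norms at most
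$C\sqrt\kappa$ and $C\sqrt n$. By \eqref{eq:lip}, $\hat I(\omega)\ge c$ and
$\sup_\omega|\hat I(\omega)-I_\beta(\omega)|\le Cn^{-1}\sum_t|\hat\mu_t-\mu_t|$, whose $L^2$ norm is at
most $C(\kappa/n)^{1/2}$. The second bound follows by the Cauchy--Schwarz inequality.

Finally, suppose that a column is not zero on an interval $J$. Its supporting interval either contains
the first point of $J$ or begins inside $J$. Hence, for $\ell$ disjoint intervals,
\begin{equation}\label{eq:ranks}
\sum_Jd_J\le r+D\ell.
\end{equation}
With length $\lceil Dn/r\rceil\le2Dn/r$ we have $\ell\le r/D+1$, so the sum is at most $3r$. As
$k\le2\log n$, the bound on $\kappa$ follows. \qed

\subsection*{S3. Proof of Theorem \ref{th:mimic}}

\emph{One block.} A block $J$ has $N=\prod_{t\in J}(m_t+1)\le(M+1)^T$ outcomes $y$. The mixed radix
expansion
\[
s(y)=\sum_{t\in J}y_t\prod_{u\in J,\,u>t}(m_u+1)
\]
maps them one-to-one onto $\{0,\ldots,N-1\}$. Let the coefficient of the block take the values $Bi/N$,
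$i=1,\ldots,N$, and put $\xi_i=\exp(Bi/N^2)$. The null probabilities form the square matrix
\[
R(i,y)=\Lambda_i^{-1}\,\xi_i^{s(y)}\prod_{t\in J}\binom{m_t}{y_t},\qquad 1\le\Lambda_i\le(1+e^B)^{MT},
\]
where $\Lambda_i$ is the normalising constant. Up to diagonal factors this is a Vandermonde matrix, whose
inverse consists of the coefficients of the Lagrange polynomials for the nodes $\xi_i$. The nodes lie in
$[1,e^B]$ and are at least $B/N^2$ apart. Those coefficients are therefore at most
$\{(1+e^B)N^2/B\}^{N}$ in absolute value, and
\begin{equation}\label{eq:Gamma}
\max_{y,i}|R^{-1}(y,i)|\le\Gamma:=\exp(e^{CT}).
\end{equation}

\emph{A signed solution.} Number the blocks $b=1,\ldots,\ell$, with matrices $R_b$ of order $N_b$. Let
$\nu_1$ make the block coefficients independent and uniform on their grids. Let $Q$ be the resulting law
of the first $n_0$ observations under $\psi$, where we may assume $\psi\ne0$. Define
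\[
\nu_0(i_1,\ldots,i_\ell)=\sum_{y_1,\ldots,y_\ell}Q(y_1,\ldots,y_\ell)\prod_bR_b^{-1}(y_b,i_b).
\]
Then $\sum_i\nu_0(i)\prod_bR_b(i_b,y_b)=Q(y)$. Summing over $y$ shows that $\nu_0$ has total mass one.
It remains to prove that $\nu_0$ is positive.

\emph{A backward recursion.} Suppose that block $b$ has its $i$th coefficient and is entered with state
$Z=z$. Let $q_b(y\mid i,z)$ be the probability of outcome $y$ under \eqref{eq:glarma}, and let
$z'=z'_b(y,i,z)$ be the state passed to the next block. Fix $i_1,\ldots,i_\ell$, put $F_{\ell+1}=1$, and define
\begin{equation}\label{eq:F}
F_b(z)=\frac1{N_b}\sum_i\sum_yq_b(y\mid i,z)\,R_b^{-1}(y,i_b)\,F_{b+1}(z').
\end{equation}
Then $\nu_0(i_1,\ldots,i_\ell)=F_1(0)$.

Let $\rho=|\psi|^{1/2}$ and allow $z$ to be complex with $|z|\le\rho$. The functions $\log\pi(w)$,
$\log\{1-\pi(w)\}$ and $e_t(w)$ are holomorphic for $|\mathrm{Im}\,w|<3$. They and their derivatives are
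bounded within distance one of $[0,B]$. If $C_1$ is large, then $T\rho$ is small, and by induction all
later states have modulus at most $\bar\omega\rho+C\rho^2\le(1+\bar\omega)\rho/2$. So each $F_b$ is
holomorphic on the disc $|z|\le\rho$, and $F_b(0)$ is real. If the block has length $l\ge1$, then also
\begin{equation}\label{eq:pert}
|z'-\omega^lz|\le C\rho^2,\qquad q_b(y\mid i,z)=R_b(i,y)\{1+O(T\rho)\}.
\end{equation}

We prove by backward induction that
\begin{equation}\label{eq:ind}
F_b(0)>0,\qquad|F_b(z)/F_b(0)-1|\le1\quad\text{for }|z|\le\rho.
\end{equation}
This is true for $b=\ell+1$. Assume it for $b+1$ and put $F=F_{b+1}/F_{b+1}(0)$. Schwarz's lemma gives
$|F(\omega^lz)-1|\le\bar\omega$. Cauchy's estimate gives $|F'|\le C/\rho$ on the disc of radius
$(1+\bar\omega)\rho/2$, so that $F(z')=F(\omega^lz)+O(\rho)$ by \eqref{eq:pert}. Now
$\sum_{i,y}R_b(i,y)R_b^{-1}(y,i_b)=1$ and $\sum_{i,y}R_b(i,y)=N_b$. Substitution in \eqref{eq:F} yields
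\[
N_bF_b(z)/F_{b+1}(0)=F(\omega^lz)+O(N_b\Gamma T\rho).
\]
For $C_1$ large enough, the error is at most $\delta=(1-\bar\omega)/3$ for every $T\ge1$. Hence $F_b(0)>0$ and
\[
|F_b(z)/F_b(0)-1|\le(\bar\omega+2\delta)/(1-\delta)=1.
\]
This proves \eqref{eq:ind}, and so $\nu_0>0$. \qed

\subsection*{S4. Likelihood expansions}

Let $J$ be an interval of $T$ times beginning at $t_0$, and start \eqref{eq:glarma} at $Z_{t_0}=z$. Let
$L^J$ be the log likelihood ratio of $Y_J$ against independence with the same $\beta$. Put
\[
\zeta_t=\sum_{j=1}^{t-t_0}\omega^{j-1}e_{t-j},\qquad S^J=\sum_{t\in J}\eps_t\zeta_t,\qquad
I^J=n^{-1}E(S^J)^2.
\]

\begin{lemma}\label{lem}
There is a constant $C_0$ such that, if $|z|\le C_0|\psi|\le1$, then $|Z_t|\le C_0|\psi|$ for all
$t\ge t_0$ and the following hold.
\begin{itemize}
\item[(a)] If $T|\psi|\le1$, then $\exp(L^J)\le C$ and, for every outcome,
\[
\exp(L^J)=1+\psi S^J+z\sum_{t\in J}\omega^{t-t_0}\eps_t+O(\psi^2T^2).
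\]
\item[(b)] If $\psi=h/\sqrt n$ with $h$ fixed and $T\ge n/2$, then under the null hypothesis
\[
L^J=hn^{-1/2}S^J-\tfrac12h^2I^J+o_P(1),\qquad S^J/(nI^J)^{1/2}\to N(0,1)\text{ in distribution},
\]
uniformly in the design, $\beta$ and $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K$ bound $|e_t(w)|$ for $|w|\le B+1$, and take $C_0=K/(1-\bar\omega)$. The bound on $Z_t$ follows by
induction. Since $e_t(W_t)=e_t+O(|\psi|)$, we obtain
\[
Z_t=\psi\zeta_t+\omega^{t-t_0}z+O(\psi^2),\qquad
L^J=\sum_{t\in J}\{Z_t\eps_t-\tfrac12\sigma_t^2Z_t^2+O(|\psi|^3)\}.
\]
In particular $|L^J|\le CT|\psi|$, and (a) follows on expanding the exponential.

In (b), $Z_t-\psi\zeta_t$ is predictable and its sum of squares is $O(1/n)$ for fixed $h$. Replacing
$Z_t$ by $\psi\zeta_t$ therefore changes $L^J$ by $o_P(1)$. The variable $n^{-1}\sum\sigma_t^2\zeta_t^2$
has mean $I^J\in[c,C]$ and changes by $O(1/n)$ when one observation is altered. Its variance is $O(1/n)$
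by the Efron--Stein inequality. This proves the expansion. The central limit theorem for martingales with
bounded increments (Hall and Heyde, 1980, Corollary 3.1) gives the normal limit. The argument applies
along any sequence of designs and parameters, which gives uniformity.
\end{proof}

\subsection*{S5. Proof of Theorem \ref{th:main}}

(a) The assumption implies $r/n\to0$, so $(r/n)\log(8n/r)\to0$. Theorem \ref{th:score} then gives
$\kappa=o(n)$ and $\hat U(\omega)-U(\omega)=o_P(1)$ along any null sequence $\beta_n\in\mathcal B$. Apply
Lemma \ref{lem}(b) to the whole series. By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter
6), $P_{\beta_n,h/\sqrt n}$ is contiguous to $P_{\beta_n,0}$, and under it
$\hat U(\omega)-hI_{\beta_n}(\omega)^{1/2}$ converges to $N(0,1)$, for each $h\ge0$. This proves
\eqref{eq:oracle}.

(b) Pass to a subsequence on which $r\log\log n/n$ is bounded away from zero. Take
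$T=\lfloor\log\log n/(2C_1)\rfloor$ and use \eqref{eq:pulse} with $\min(r,\lfloor n/(2T)\rfloor)$ blocks
of length $T$. Then $n_0\le n/2$ and $n_0/n$ is bounded away from zero. Theorem \ref{th:mimic} applies to
$\psi=n^{-1/2}$ for large $n$, because $e^{C_1T}\le\sqrt{\log n}$.

Let $Q$ be the joint law of $(\beta,Y)$ with $\beta\sim\nu_1$ and this $\psi$. Let $\bar P$ agree with
$Q$ on $(\beta,Y_1,\ldots,Y_{n_0})$, and make the later observations binomial with success probability
$1/2$, independent of each other and of the rest. The law of $Y$ under $\bar P$ is
$\int P_{\beta,0}\,\nu_0(d\beta)$. Tests satisfying the first part of \eqref{eq:oracle} thus have level
$\alpha+o(1)$ under $\bar P$.

We have $\log dQ/d\bar P=L^J$ with $J=\{n_0+1,\ldots,n\}$. The initial state is bounded by $C_0|\psi|$
and is independent of $Y_J$ under $\bar P$. Lemma \ref{lem}(b) and the Neyman--Pearson lemma give
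\[
\int E_{\beta,\psi}\phi_n\,\nu_1(d\beta)\le\Phi\{(I^J)^{1/2}-z_\alpha\}+o(1).
\]
Here $I^J$ does not depend on $\beta$. By \eqref{eq:score}, $I_\beta(\omega)\ge I^J+c(n_0-1)/n$ for every
$\beta\in\mathcal B$. Hence the second part of \eqref{eq:oracle} fails at $h=1$.

(c) Take $n_0=n$ and $T=\lceil n/r\rceil\le2n/r$, which needs at most $r$ blocks. If
$r\log\log n\ge4C_1n$, then $e^{C_1T}\le\sqrt{\log n}$. Integrate $\phi$ against the two equal mixtures
of Theorem \ref{th:mimic}. \qed

\subsection*{S6. Proof of Theorem \ref{th:boundary}}

In this proof constants may depend on $D$ and $\alpha$.

(b) Use the design from the proof of Theorem \ref{th:main}(c). Theorem \ref{th:mimic} covers
$|\psi|\le\exp(-e^{2C_1n/r})$. For $|\psi|\le cn^{-1/2}$, the bound $|Z_t|\le C_0|\psi|$ shows that the
Kullback--Leibler divergence of $P_{\beta,\psi}$ from $P_{\beta,0}$ is at most $Cn\psi^2$. By Pinsker's
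inequality their total variation distance is less than $1-2\alpha$ when $c$ is small.

(a) We construct one statistic for each interval length, and then combine them.

\emph{One length.} Let $c_0>0$ be small and the integer $T_0$ large, as specified below. For an integer
$T$ with $T_0\le T\le n/r$, put $k_T=\lceil e^{c_0T}\rceil$ and $b_T=e^{-k_T}$. Form
$\lfloor n/T\rfloor$ consecutive intervals $J$ of length $T$. By \eqref{eq:ranks},
$\sum_Jd_J\le(D+1)n/T$. Apply \eqref{eq:resid} with degree $k_T$ to the odd and to the even times of each
$J$, and let
\[
f_J=\sum_{t-1,\,t\in J}\hat\eps_t\hat e_{t-1},\qquad g_J=\sum_{t-1,\,t\in J}\eps_te_{t-1},\qquad
H_T=\sum_Jf_J.
\]
Under the null hypothesis the odd and even observations are independent. Theorem \ref{th:resid}, with
\eqref{eq:lip} and the decomposition \eqref{eq:split}, gives
\begin{equation}\label{eq:f}
|Ef_J|\le CTb_T,\qquad Ef_J^2\le CT,\qquad E(f_J-g_J)^2\le Cd_J\log(2k_TT).
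\end{equation}
The products $\eps_te_{t-j}$ are orthogonal, so $Eg_JS^J=Eg_J^2\ge cT$ and $E(S^J)^2\le CT$.

Now let $0<|\psi|\le T^{-2}$. Let $\bar f_J$ be the conditional mean of $f_J$ under $P_{\beta,\psi}$,
given the observations before $J$. It equals $E\{f_J\exp(L^J)\}$ evaluated at the entering state $z$.
Lemma \ref{lem}(a), \eqref{eq:f} and the Cauchy--Schwarz inequality give
\[
\mathrm{sgn}(\psi)\bar f_J\ge|\psi|\big[cT-C\{Td_J\log(2k_TT)\}^{1/2}-C\sqrt T\big]-CTb_T.
\]
Here we used $\psi^2T^{5/2}\le|\psi|\sqrt T$. Also
\[
\sum_J\{Td_J\log(2k_TT)\}^{1/2}\le n\big[(D+1)\{c_0+T^{-1}\log(4T)\}\big]^{1/2}.
\]
Fix $c_0$ small enough. Then for all sufficiently large $T_0$,
\begin{equation}\label{eq:drift}
\mathrm{sgn}(\psi)\sum_J\bar f_J\ge cn|\psi|-Cnb_T,\qquad
E_{\beta,\psi}\Big(H_T-\sum_J\bar f_J\Big)^2\le Cn,
\end{equation}
with constants not depending on $T_0$. The second bound holds because the $f_J-\bar f_J$ are martingale
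differences and $\exp(L^J)\le C$.

\emph{Combining lengths.} Let $T_1$ be the smaller of $\lfloor n/r\rfloor$ and the first $T\ge T_0$ with
$b_T\le n^{-1/2}$. Reject if
\[
|H_T|>K(nb_T+\sqrt n)\qquad\text{for some }T\in[T_0,T_1].
\]
For $K$ large, \eqref{eq:f} and Chebyshev's inequality bound the size by
$CK^{-2}\sum_T(1+\sqrt n\,b_T)^{-2}$. For $T_0$ large we have $b_T\ge e\,b_{T+1}$, and $\sqrt n\,b_T>1$
when $T<T_1$. The sum is therefore at most three. Fix $K$ so that the size is at most $\alpha$.

By \eqref{eq:drift} and Chebyshev's inequality there is $K'$, not depending on $T_0$, such that the power
is at least $1-\alpha$ whenever
\[
K'(b_T+n^{-1/2})\le|\psi|\le T^{-2}\qquad\text{for some }T\in[T_0,T_1].
\]
For $T<T_1$ the left side is at most $2K'b_T$, which is below $(T+1)^{-2}$ once $T_0$ is large. These
ranges therefore cover $K'(b_{T_1}+n^{-1/2})\le|\psi|\le\psi_0:=T_0^{-2}$. Finally, for $T_0$ large,
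\[
K'b_{T_1}\le K'n^{-1/2}+\exp\{-e^{c_0n/(2r)}\}.
\]
This completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with
approximate co-sufficient sampling. \emph{Ann. Statist.} \textbf{50}, 2514--2544.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the
incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.
\item Chamberlain, G. (2010). Binary response models for panel data: identification and information.
\emph{Econometrica} \textbf{78}, 159--168.
\item Cox, D. R. (1958). The regression analysis of binary sequences. \emph{J. Roy. Statist. Soc. B}
\textbf{20}, 215--242.
\item Davies, R. B. (1987). Hypothesis testing when a nuisance parameter is present only under the
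alternative. \emph{Biometrika} \textbf{74}, 33--43.
\item Davis, R. A., Dunsmuir, W. T. M. and Streett, S. B. (2003). Observation-driven models for Poisson
counts. \emph{Biometrika} \textbf{90}, 777--790.
\item Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
\item Dobronyi, C., Gu, J., Kim, K. and Russell, T. M. (2021). Identification of dynamic panel logit
models with fixed effects. arXiv:2104.04590.
\item Dunsmuir, W. T. M. and He, J. Y. (2016). Detecting serial dependence in binomial time series II:
observation driven models. arXiv:1606.00984.
\item Durbin, J. and Watson, G. S. (1950). Testing for serial correlation in least squares regression. I.
\emph{Biometrika} \textbf{37}, 409--428.
\item Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept
classes parameterized by real numbers. \emph{Machine Learning} \textbf{18}, 131--148.
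\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Honor\'e, B. E. and Tamer, E. (2006). Bounds on parameters in panel dynamic discrete choice models.
\emph{Econometrica} \textbf{74}, 611--629.
\item Jankov\'a, J., Shah, R. D., B\"uhlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in
high dimensional generalized linear models. \emph{J. Roy. Statist. Soc. B} \textbf{82}, 773--795.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric
estimation. arXiv:1801.09138.
\item Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica} \textbf{49},
1417--1426.
\item Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic
regression. \emph{Proc. Natl. Acad. Sci. USA} \textbf{116}, 14516--14525.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
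\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer.
Math. Soc.} \textbf{133}, 167--178.
\item Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional
scores. \emph{Biometrika} \textbf{83}, 1--13.
\end{list}

\end{document}
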